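# Series-Parallel Gradient Networks: Sums and Inverses Are Universal Only up to Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone gradient networks (mGradNets) are gradients of convex functions by construction, and they remain so when added or inverted. With elementwise activations, the basic network represents only gradients of sums of convex ridge functions. We ask whether nested sums and inverses, which include proximal maps and parallel sums, remove this restriction. The answer depends on the input dimension $d$. For $d\le2$ the resulting networks are universal, although in the plane no fixed nesting depth suffices. For $d\ge3$ they are not: in $\mathbb R^3$, a softmax network with ten neurons lies at positive distance from all of them, at every width and depth. More generally, for $d\ge 3$, an affinely invariant family of blocks generates a universal class only if single blocks are already universal. One auxiliary coordinate removes the obstruction.

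## 1 Introduction

Gradients of convex functions arise as optimal transport maps, proximal denoisers, and laws of resistive circuits. A model for such a map is most useful when it is a monotone gradient for every value of its parameters. The usual way to secure this property is to start from simple blocks and combine them by operations that preserve it. Expressivity then depends on what the operations add to the blocks.

Chaudhari, Pranav, and Moura [1] developed this approach with mGradNets, whose basic form is
$$f(x)=W^\top\sigma(Wx+a)+b.\tag{1}$$
With a scaled softmax activation, (1) universally approximates gradients of convex functions. With a nondecreasing elementwise activation, its potential is only a sum of convex ridge functions. The same paper records two closure properties. Conical combinations of mGradNets are mGradNets. Also, $f(x)+\mu x$ is invertible for $\mu>0$, and its inverse is the gradient of the Fenchel conjugate of its potential.

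Inversion does enlarge the elementwise class. The infinity norm, which [1] lists as outside that class, is the conjugate of a sum of half-space indicators, and each indicator is a limit of convex ridges. This suggests a question: *does repeatedly adding and inverting elementwise mGradNets produce a universal approximator?*

**Contributions**: We answer the question in every dimension.

- For $d\le2$ the answer is yes, with sigmoid activations (Thm. 1). For $d=2$ the nesting depth must be unbounded (Prop. 1).
- For $d\ge3$ the answer is no. In $\mathbb R^3$, the potential
$$F_\star(x)=\max\Big\{\|x\|_\infty,\ \max_{s\in\{\pm1\}^3,\ s_1s_2s_3=1}\big(2s^\top x-1\big)\Big\}\tag{2}$$
cannot be approximated on $[-1,1]^3$ (Cor. 3.1).
- For $d\ge3$, sums and inverses cannot make *any* non-universal, affinely invariant family of blocks universal (Thm. 3). This covers the cascaded networks of [1], its elementwise modules of any width, and its softmax modules of bounded width (Cor. 3.2).

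**Paper Organization**: Sec. 2 discusses earlier work, and Sec. 3 defines the networks. Sec. 4 reduces approximation to finite configurations of points and planes. Sec. 5 proves the main results, and Sec. 6 treats variants of the architecture.

**Notation**: $\mathcal C_d$ is the set of finite convex functions on $\mathbb R^d$, and $F^*(p)=\sup_x\,(p^\top x-F(x))$. The ridge family $\mathcal R$ consists of the functions $\psi(w^\top x)+b^\top x$ with $\psi\in\mathcal C_1$. For a matrix $E$, $\|E\|$ is the Frobenius norm, $\|E\|_1$ is the sum of the absolute entries, and $E_Z$ keeps only the entries indexed by $Z$. Convergence of functions is uniform on compact sets unless stated otherwise.

## 2 Related Work

Sums of convex ridges are used as learned regularizers in [2], and the universality of softmax mGradNets rests on log-sum-exp approximation [3]. Alternating sums and inverses is the series-parallel calculus of circuits, developed for matrices in [4] and used for monotone operators in [5]. Continued fractions built from addition and duality are studied for convex functions and bodies in [6, 7]. To our knowledge, whether these operations generate a dense class from one-dimensional elements has not been considered.

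The closest results concern sums alone. Shephard [8] showed that an indecomposable polytope is a limit of Minkowski sums from a closed class only if the class contains a homothet of it. Johansen [9] and Bronshtein [10] showed that extremal convex functions are dense for $d\ge2$. Bakaev, Brunck, and Yehudayoff [11] found a measure of distance to the simplex that Minkowski sums cannot reduce, and used it to prove depth lower bounds; see also [12].

These results leave two difficulties. The conjugate of an extremal function need not be extremal. Moreover, an obstruction at each fixed depth need not survive as the depth grows, and our planar results show that it can indeed disappear. For $d\ge3$ we construct a dense family that resists decomposition on both sides of the duality, with an obstruction that is uniform in depth.

Several of our tools are borrowed. Slack matrices come from Yannakakis [13], and the splitting argument of Sec. 5.1 adapts Meyer's cone of summands [14]. The count in Lemma 5 is related to Smilansky's theorem that a 3-polytope with more vertices than facets is decomposable [15]. Lemma 6 is due to Burkholder [16]. The construction in Sec. 5.3 is a version for functions of the E-construction for polytopes [17]. Its analysis uses Shephard's chains of triangles [18] and, as in Tay's work on rigidity [19], disjoint spanning trees.

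## 3 Series-Parallel Monotone Gradient Networks (mGradNet-SP)

We first collect the convex analysis that we need.

**Lemma 1 (Convex Analysis: [20] Theorems 10.8, 25.7, 16.3, 16.4, 26.5, 26.6).**

(a) *Let $F$ be finite and convex on an open convex set $O$. If proper convex functions $G_k$ converge to $F$ pointwise on a dense subset of $O$, then $G_k\to F$ on $O$. If all these functions are differentiable on $O$, then also $\nabla G_k\to\nabla F$.*

(b) *Let $G,H\in\mathcal C_d$. Every affine minorant of $G+H$ is a sum of affine minorants of $G$ and of $H$. Every affine minorant of $G(Ax+a)$ equals $\ell(Ax+a)$ for an affine minorant $\ell$ of $G$.*

(c) *If $F\in\mathcal C_d$ is differentiable and $\nabla F$ is a bijection of $\mathbb R^d$, then $F^*$ is finite and differentiable, and $\nabla F^*=(\nabla F)^{-1}$.*

In (a), the $G_k$ may take the value $+\infty$. By convexity, they are eventually finite near any given compact subset of $O$.

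**Definition 1 (mGradNet-SP).** An mGradNet-SP is obtained from mGradNets on $\mathbb R^d$, called blocks, by finitely many of the following operations:

1. the sum $f+g$;
2. the map $\alpha A^\top f(Ax+a)+b$, where $\alpha>0$ and $A\in\mathbb R^{d\times d}$;
3. the inverse $f^{-1}$, when $f$ is a bijection of $\mathbb R^d$.

Examples are the proximal map $(\mathrm{id}+f)^{-1}$ and the parallel sum $(f^{-1}+g^{-1})^{-1}$, which is the gradient of an infimal convolution.

We work with potentials. An *affine change* of $F$ is a function $\alpha F(Ax+a)+h(x)$ with $\alpha>0$, $A\in\mathbb R^{d\times d}$, and $h$ affine. The change is *invertible* if $A$ is. For $\mathcal B\subseteq\mathcal C_d$, let $\mathrm{SP}(\mathcal B)$ be the smallest class that contains $\mathcal B$ and is closed under sums, affine changes, and conjugation whenever the conjugate is finite. By Lemma 1(c), it contains the potential of every mGradNet-SP whose blocks have potentials in $\mathcal B$.

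**Definition 2 (Invariant and Universal Families).** A family $\mathcal G$ of closed proper convex functions on $\mathbb R^d$ is *invariant* if it is closed under invertible affine changes. It is *universal* if every $F\in\mathcal C_d$ is a limit of its members.

If $\mathcal G$ is invariant, so is $\mathcal G^*=\{G^*:G\in\mathcal G\}$. For an invariant family of differentiable potentials, Def. 2 is equivalent to universal approximation of monotone gradients on $[0,1]^d$ in the sense of [1]. One direction is Lemma 1(a). The other follows by integrating the gradient error, rescaling the cube, and mollifying the target.

## 4 Configurations of Points and Planes

This section replaces approximation by finite problems on which conjugation acts as transposition.

**Definition 3 (Configuration).** A configuration $C$ consists of points $z_i=(x_i,y_i)\in\mathbb R^{d}\times\mathbb R$ for $1\le i\le m$, and planes $\ell_j(x)=p_j^\top x-c_j$ for $1\le j\le n$, whose *slack matrix*
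$$S_{ij}=y_i-\ell_j(x_i)=y_i+c_j-p_j^\top x_i$$
is nonnegative. Its incidence set is $Z=\{(i,j):S_{ij}=0\}$. A closed proper convex function $F$ *fits* $C$ if $F(x_i)\le y_i$ and $F\ge\ell_j$ on $\mathbb R^d$ for all $i,j$. A family *realizes* $C$ if, for every $\epsilon>0$, some member fits $C$ after all heights $y_i$ are raised by $\epsilon$.

The dual configuration $C^*$ has points $(p_j,c_j)$, planes $p\mapsto x_i^\top p-y_i$, and slack matrix $S^\top$. A function $F$ fits $C$ if and only if $F^*$ fits $C^*$. An invertible affine change acts on epigraphs, hence on configurations. It preserves fitting and multiplies $S$ by $\alpha$.

**Lemma 2 (Finite Test for Universality).**

(a) *A family is universal if and only if it realizes every configuration.*

(b) *An invariant family $\mathcal G$ is universal if and only if $\mathcal G^*$ is.*

(c) *The union of two non-universal invariant families is not universal.*

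*Proof.* (a) Suppose every configuration is realized, and let $F\in\mathcal C_d$. Take a dense sequence $(x_i)$, and form the configuration of the first $k$ points $(x_i,F(x_i))$ with a supporting plane at each. We obtain members $G_k$ with $F(x_i)\le G_k(x_i)\le F(x_i)+1/k$ for $i\le k$. Lemma 1(a) gives $G_k\to F$.

Conversely, given $C$ and $\epsilon$, let $F=\max_j\ell_j+\epsilon/3+\delta\|x\|^2$, where $\delta>0$ and $\delta\|x_i\|^2\le\epsilon/3$ for all $i$. Choose a member $G$ within $\epsilon/3$ of $F$ on a ball $\|x\|\le R$ containing the $x_i$. Then $G(x_i)\le y_i+\epsilon$, and $G-\ell_j\ge\delta\|x\|^2$ on the ball. For large $R$ we have $G(0)-\ell_j(0)<\delta R^2$, so convexity gives $G\ge\ell_j$ outside the ball as well.

(b) This follows from (a) and duality, since $\mathcal G$ is closed under adding constants.

(c) Suppose the two families fail to realize $C_1$ and $C_2$, respectively. For a unit vector $e$, move $C_2$ by the change $F\mapsto F(x-te)+te^\top x-t^2/2$. Every slack between a point of one configuration and a plane of the other is then $t^2/2+O(t)$. For large $t$ the two together form a configuration, which the union of the families does not realize. ∎

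**Lemma 3 (Passing to Subnetworks).** *Let $G,H\in\mathcal C_d$, and let $C$ have slack matrix $S$.*

(a) *If $G+H$ fits $C$, then $G$ and $H$ fit configurations that have the same $x_i$ as $C$ and whose slack matrices sum to $S$.*

(b) *If $\alpha G(Ax+a)+h(x)$ fits $C$, then $G$ fits a configuration with slack matrix $S/\alpha$.*

*Proof.* For (a), split each $\ell_j$ by Lemma 1(b), and use the heights $G(x_i)$ and $y_i-G(x_i)$. For (b), Lemma 1(b) gives $\ell_j(x)-h(x)=\alpha\ell_j'(Ax+a)$ with $\ell_j'\le G$. Use these planes and the points $(Ax_i+a,\ (y_i-h(x_i))/\alpha)$. ∎

Lemma 3(a) leads to two linear spaces of $m\times n$ matrices, in which the primed quantities are arbitrary:
$$\mathcal P(C)=\big\{(y_i'+c_j'-p_j'^{\top}x_i)_{ij}\big\},\qquad \mathcal D(C)=\big\{(y_i'+c_j'-p_j^\top x_i')_{ij}\big\}.$$
Splitting a function that fits $C$ produces slack matrices in $\mathcal P(C)$. Splitting its conjugate produces, after transposition, matrices in $\mathcal D(C)$. Both spaces contain $S$ and are unchanged by invertible affine changes.

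**Definition 4 (Rigidity).** $C$ is *full* if the $x_i$ affinely span $\mathbb R^d$ and so do the $p_j$. It is *rigid* if it is full and every matrix in $\mathcal P(C)\cup\mathcal D(C)$ that vanishes on $Z$ is a multiple of $S$.

For full $C$, the parameters of $\mathcal P(C)$ give the zero matrix exactly when all the primed planes coincide and contain all the points $(x_i,y_i')$. This and its dual give
$$\dim\mathcal P(C)=m+(d+1)(n-1),\qquad\dim\mathcal D(C)=n+(d+1)(m-1).\tag{3}$$
A full configuration also has $\operatorname{rank}S\ge d$, because
$$S_{ij}-S_{i1}-S_{1j}+S_{11}=-(x_i-x_1)^\top(p_j-p_1).\tag{4}$$

**Lemma 4 (Slacks Determine the Configuration).** *Let $C$ be full, and let configurations $C_k$ in the same dimension have slack matrices converging to $S$. After invertible affine changes with $\alpha=1$, the $C_k$ converge to $C$.*

*Proof.* Reorder so that $x_1,\dots,x_{d+1}$ are affinely independent, and likewise $p_1,\dots,p_{d+1}$. By (4), the same holds in $C_k$ for large $k$. Change $C_k$ so that $x_i^k=x_i$ for $i\le d+1$ and $\ell_1^k=\ell_1$. The first column of slacks gives $y_i^k\to y_i$ for $i\le d+1$. The first $d+1$ rows then give $\ell_j^k\to\ell_j$ for all $j$. Finally, each $z_i^k$ is determined by its slacks against the first $d+1$ planes. These linear systems converge to a nonsingular one, so $z_i^k\to z_i$. ∎

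## 5 Universal Approximation Results

Rigid configurations decide the question. Sec. 5.1 shows that the plane has none and deduces universality. Sec. 5.2 shows that they obstruct approximation at every depth, and Sec. 5.3 constructs a dense supply of them for $d\ge3$. Sec. 5.4 returns to depth in the plane.

### 5.1 Dimensions One and Two

**Lemma 5 (No Planar Rigidity).** *For $d=2$, no configuration with distinct points and distinct planes is rigid.*

*Proof.* Suppose $C$ is rigid. Imposing $|Z|$ linear conditions reduces each space in (3) to dimension one. Thus $m+3n-4\le|Z|$ and $3m+n-4\le|Z|$, and averaging gives
$$|Z|\ge2(m+n)-4.\tag{5}$$

Each plane $j$ is incident to three points with noncollinear $x_i$. Otherwise, take a nonzero affine $h$ vanishing at all its incident $x_i$. The matrix with $j$th column $(h(x_i))_i$ and all other columns zero lies in $\mathcal P(C)$ and vanishes on $Z$. It has rank one, so it is not a multiple of $S$, contrary to rigidity. Dually, each point is incident to at least three planes. Hence $y_i=\max_j\ell_j(x_i)$, and the $x_i$ are distinct.

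The convex cells $R_j=\{x:\ell_j(x)=\max_k\ell_k(x)\}$ therefore have nonempty interiors, and the interior of one cell meets no other cell. If $(i,j)\in Z$, then $x_i$ lies on the boundary of $R_j$. Choose a node inside each cell, and join it by segments to its incident $x_i$.

The convex hull of the slopes has at least three vertices, so at least three cells are unbounded. In three such cells, join the node by a ray to a common node at infinity. We have drawn a simple bipartite graph on the sphere, with $m+n+1$ nodes and $|Z|+3$ edges. Euler's formula gives $|Z|+3\le2(m+n+1)-4$, which contradicts (5). ∎

**Theorem 1 (Universal Gradient Approximation for $d\le2$).** *Let $d\le2$. The networks obtained by sums and inverses from the blocks*
$$\mu x+W^\top\mathrm{diag}(\alpha)\,\mathrm{sigmoid}(Wx+a)+b,\qquad\mu>0,\quad\alpha\ge0,\tag{6}$$
*universally approximate gradients of differentiable convex functions.*

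*Proof.* The potentials of (6) are strongly convex with Lipschitz gradients. Sums and conjugates preserve this pair of properties, so every inverse exists. Let $\mathcal N$ be the resulting class of potentials, with arbitrary additive constants. It realizes $C$ if and only if it realizes $C^*$. By Lemma 2(a), it suffices to realize every $C$.

Suppose first that the slopes $p_j$ are collinear. Then
$$\max_j\ell_j(x)=b^\top x+c+\sum_k\alpha_k\max(0,w^\top x+a_k),\qquad\alpha_k\ge0,$$
and this function fits $C$. Replace $\max(0,t)$ by $\beta^{-1}\log(1+e^{\beta t})$, and add $\mu\|x\|^2/2$. This gives a potential of (6) that is at least as large. For large $\beta$ and small $\mu$, the increase at each $x_i$ is at most $\epsilon$. So $C$ is realized. By duality, $C$ is also realized if the $x_i$ are collinear. This settles $d=1$ and all planar configurations that are not full.

For the rest, use induction on the number of nonzero slacks. Delete repeated points and planes, and suppose $C$ is full. By Lemma 5, after passing to $C^*$ if necessary, some $E\in\mathcal P(C)$ vanishes on $Z$ and is not a multiple of $S$.

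The nonnegative matrices in $\operatorname{span}(S,E)$ form a closed, pointed, two-dimensional cone with $S$ in its interior. Write $S=S'+S''$ with $S'$ and $S''$ on its boundary rays. Each of them vanishes on $Z$ and at some further entry.

Since $S'\in\mathcal P(C)$, it is the slack matrix of a configuration with points $(x_i,y_i')$ and planes $\ell_j'$. Then $S''$ is the slack matrix of the points $(x_i,y_i-y_i')$ and planes $\ell_j-\ell_j'$. Both configurations are realized by induction. Adding the realizing functions realizes $C$. ∎

The proof is constructive. A configuration with $N$ nonzero slacks is realized by a tree with at most $N$ levels of sums, and only the parameters of its blocks depend on $\epsilon$. The tree may have exponentially many blocks.

### 5.2 An Obstruction Independent of Depth

For a negative result, we follow an approximate fit from the output of a network down to one block. An estimate that loses a constant factor at each sum would handle only bounded depth. We avoid any loss by using Burkholder's function from the weak-type inequality for martingales. For $X,Y$ in a Euclidean space, let
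$$U(X,Y)=\begin{cases}\|X\|^2-\|Y\|^2,&\|X\|+\|Y\|<1,\\ 1-2\|Y\|,&\text{otherwise.}\end{cases}$$

**Lemma 6 (Burkholder's Function: [16]).** *We have $U(X,Y)\le1-2\|Y\|$ everywhere. If $\|X\|+\|Y\|<1$ and $\|\xi\|\le\|\eta\|$, then*
$$U(X+\xi,Y+\eta)\le U(X,Y)+2\langle X,\xi\rangle-2\langle Y,\eta\rangle.\tag{7}$$

*Proof.* The first claim follows from $\|X\|<1-\|Y\|$ in the first case of the definition. The right side of (7) equals $\|X+\xi\|^2-\|Y+\eta\|^2+\|\eta\|^2-\|\xi\|^2$. This proves (7) when $\|X+\xi\|+\|Y+\eta\|<1$. Otherwise we need
$$(1-\|Y+\eta\|)^2\le\|X+\xi\|^2+\|\eta\|^2-\|\xi\|^2.$$
If $\|Y+\eta\|\le1$, the left side is at most $\|X+\xi\|^2$. If not, then $0<\|Y+\eta\|-1\le\|\eta\|-\|X\|$, while the right side is $\|X\|^2+2\langle X,\xi\rangle+\|\eta\|^2\ge(\|\eta\|-\|X\|)^2$. ∎

**Theorem 2 (Stability of Rigid Configurations).** *Let $C$ be rigid and let $\mathcal B\subseteq\mathcal C_d$ be invariant. If members of $\mathrm{SP}(\mathcal B)$ fit a sequence of configurations converging to $C$, then members of $\mathcal B\cup\mathcal B^*$ also fit such a sequence.*

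*Proof.* Rescale so that $\|S\|_1=1$. We normalize every other nonzero slack matrix in the same way. Throughout, $Z$ is the incidence set of $C$.

*Step 1: a linear estimate near $C$.* There are $r,K>0$ with the following property. If $C'$ has normalized slack matrix $M$ with $\|M-S\|<r$, and the entries of $E\in\mathcal P(C')\cup\mathcal D(C')$ sum to zero, then
$$\|E\|\le K\|E_Z\|.\tag{8}$$
Otherwise there are configurations $C_k$ with $M_k\to S$, and such matrices $E_k$ with $\|E_k\|=1$ and $(E_k)_Z\to0$. By Lemma 4 we may assume $C_k\to C$. The linear maps that parameterize $\mathcal P(C_k)$ and $\mathcal D(C_k)$ converge, and by (3) their ranks eventually equal those of their limits. A limit point $E$ of the $E_k$ therefore lies in $\mathcal P(C)\cup\mathcal D(C)$. It vanishes on $Z$, so it is a multiple of $S$. Its entries sum to zero, so $E=0$, a contradiction.

*Step 2: a measure of error.* For a nonnegative matrix $M$ with $\|M\|_1=1$, put
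$$X=\frac{M-S}{r},\qquad Y=\frac{KM_Z}{r},\qquad\Phi(M)=U(X,Y)+2\|Y\|_1.$$
Then $\Phi(M)\to0$ as $M\to S$. Since $\|Y\|\le\|Y\|_1$, we also have
$$\Phi(M)\ge\min\{1,\ \|M-S\|^2/r^2\}.\tag{9}$$
Let $M$ be the normalized slack matrix of $C'$. Suppose $M=\theta M_1+(1-\theta)M_2$ with $0<\theta<1$, where $M_1,M_2$ are normalized, nonnegative, and either both in $\mathcal P(C')$ or both in $\mathcal D(C')$. We claim that
$$\theta\Phi(M_1)+(1-\theta)\Phi(M_2)\le\Phi(M).\tag{10}$$
The term $\|Y\|_1$ is linear on nonnegative matrices, so it suffices to treat $U$. If $\|X\|+\|Y\|<1$, then (8) applies to $M_1-M$ and $M_2-M$. Hence (7) applies to both increments, and its linear terms cancel on averaging. Otherwise $U(X,Y)=1-2\|Y\|$, and the claim follows from the first part of Lemma 6 and convexity of the norm.

*Step 3: descent.* Say that $F$ *attains* $M$ if $F$ or $F^*$ fits a configuration with normalized slack matrix $M$. We show by induction on the construction of $F\in\mathrm{SP}(\mathcal B)$ that, whenever $F$ attains $M$, some $B\in\mathcal B$ attains an $M'$ with $\Phi(M')\le\Phi(M)$.

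If $F=G^*$, then $G$ attains $M$. The same holds if $F$ is an affine change of $G$, by Lemma 3(b) applied to the configuration or its dual. If $F=G+H$, apply Lemma 3(a) to the configuration or its dual. If one of the two slack matrices is zero, the other summand attains $M$. Otherwise $G$ and $H$ attain matrices $M_1,M_2$ as in (10), and one of these has error at most $\Phi(M)$. This completes the induction.

Along the given sequence, $\Phi$ tends to zero. By (9), members of $\mathcal B$ attain matrices converging to $S$. Lemma 4 and invariance finish the proof. ∎

### 5.3 Dimensions Three and Higher

Let $\Omega$ be a $d$-simplex. Call a convex function $F_0$ on $\Omega$ *triangulated* if its maximal domains of linearity are the simplices of a triangulation that has at least one interior vertex and no boundary vertices other than those of $\Omega$. A *wall* is a $(d-1)$-face of the triangulation. Exactly $d+1$ walls lie on the boundary.

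Let $\ell_\Delta$ be the affine function that agrees with $F_0$ on the simplex $\Delta$. For each interior wall $\tau=\Delta\cap\Delta'$, set
$$\ell_\tau=(1-\theta_\tau)\ell_\Delta+\theta_\tau\ell_{\Delta'},\qquad0<\theta_\tau<1.\tag{11}$$
For a boundary wall $\tau\subset\Delta$, let $\ell_\tau$ be any affine function equal to $\ell_\Delta$ on $\tau$ and smaller on $\Omega\setminus\tau$. In both cases,
$$\ell_\tau\le F_0\text{ on }\Omega,\text{ with equality exactly on }\tau.\tag{12}$$

For $\tau\subset\Delta$, the difference $\ell_\Delta-\ell_\tau$ is a positive multiple of the barycentric coordinate that vanishes on $\tau$. The $d+1$ planes of the walls of $\Delta$ therefore meet in exactly one point $z_\Delta=(x_\Delta,y_\Delta)$, and their slopes are affinely independent. Here $x_\Delta$ is interior to $\Delta$ and $y_\Delta<\ell_\Delta(x_\Delta)$. Consequently $z_\Delta$ and the lifted vertices $z_v=(v,F_0(v))$ of $\Delta$ are $d+2$ affinely independent points. We call them the *points of $\Delta$*.

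On each $\Delta$, define $\widehat F=\max_{\tau\subset\Delta}\ell_\tau$. This function equals $F_0$ on the walls and equals $\ell_\tau$ on the *pyramid* $\operatorname{conv}(\tau\cup\{x_\Delta\})$. It is continuous, convex on each simplex, and affine near the relative interior of each interior wall. Hence it is convex on segments that avoid the $(d-2)$-faces, and by continuity it is convex on $\Omega$. It follows that $\widehat F=\max_\tau\ell_\tau$ on $\Omega$, where $\tau$ now ranges over all walls.

Thus the points $z_v,z_\Delta$ and the planes $\ell_\tau$ form a full configuration $C_\theta$. To prove that it is rigid we use the following classical result.

**Lemma 7 (Disjoint Spanning Trees: [21, 22]).** *A finite graph has two edge-disjoint spanning trees if every partition of its nodes into $s$ classes has at least $2(s-1)$ edges between different classes.*

**Lemma 8 (Rigid Configurations).** *For $d\ge3$ and every triangulated $F_0$, the configuration $C_\theta$ is rigid for some choice of the weights in (11).*

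*Proof.* *The space $\mathcal D$.* A matrix $E\in\mathcal D(C_\theta)$ that vanishes on $Z$ describes new points $z_i'$ and parallel translates of the planes, with all incidences preserved. If the planes through both $z_i$ and $z_k$ meet only in a line, then $z_i'-z_k'$ is a multiple of $z_i-z_k$. We check this condition for any two points of a simplex $\Delta$.

For $z_v$ and $z_\Delta$, the $d$ walls of $\Delta$ containing $v$ suffice. For $z_v$ and $z_w$, the planes of the $d-1$ walls of $\Delta$ containing $v,w$ meet in the affine hull of $z_v,z_w,z_\Delta$. Since $d-1\ge2$ and $\Delta\ne\Omega$, one of these walls is shared with another simplex. That simplex has a second wall $\tau'$ containing $v,w$, and $\tau'$ is not a wall of $\Delta$.

If $\ell_{\tau'}$ passed through $z_\Delta$, it would support $\widehat F$ at $x_\Delta$. It would then be a convex combination of the $\ell_\tau$ with $\tau\subset\Delta$. This contradicts (12) at a relative interior point of $\tau'$. So $\ell_{\tau'}$ cuts the intersection down to a line, as required.

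Every triangle formed by points of $\Delta$ thus keeps its edge directions, so its three edges are scaled by the same factor. Hence $z_i'=\gamma z_i+t$ on the points of $\Delta$, for some $\gamma\in\mathbb R$ and $t\in\mathbb R^{d+1}$. Adjacent simplices share at least two points, so $\gamma$ and $t$ are the same for all $\Delta$. Each column of $E-\gamma S$ is then constant and contains a zero. Therefore $E=\gamma S$, for every $\theta$.

*The space $\mathcal P$.* Let $E=(y_i'-\ell_\tau'(x_i))$ vanish on $Z$. By affine independence, there are a scalar $\gamma_\Delta$ and an affine function $h_\Delta$ with $y_i'=\gamma_\Delta y_i+h_\Delta(x_i)$ at the points of $\Delta$. For $\tau\subset\Delta$ we get $\ell_\tau'=\gamma_\Delta\ell_\tau+h_\Delta$, since the two sides agree at the vertices of a pyramid. Hence, at every interior wall $\tau=\Delta\cap\Delta'$,
$$(\gamma_\Delta-\gamma_{\Delta'})\,\ell_\tau+h_\Delta-h_{\Delta'}=0.\tag{13}$$
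If $(\gamma_\Delta,h_\Delta)$ does not depend on $\Delta$, then $E$ is a multiple of $S$. It remains to choose $\theta$ so that (13) has only constant solutions.

Consider the graph whose nodes are the simplices and whose edges are the interior walls. Partition its nodes into $s$ classes. The union of each class is bounded by at least $d+1$ walls, because $d$ hyperplanes enclose no bounded region. Only $d+1$ walls lie on $\partial\Omega$, so the number of edges between classes is at least
$$\tfrac12(d+1)(s-1)\ge2(s-1).$$
Lemma 7 gives edge-disjoint spanning trees $\Gamma_1$ and $\Gamma_2$.

The system (13) makes sense for all real $\theta$. Take $\theta_\tau=t$ on $\Gamma_1$ and $\theta_\tau=0$ elsewhere. Fix a norm on affine functions. For a solution, let $a=\max|\gamma_\Delta-\gamma_{\Delta'}|$ and $b=\max\|h_\Delta-h_{\Delta'}\|$, over all pairs of simplices. Summing along $\Gamma_2$ gives $b\le K_2a$. On $\Gamma_1$, the norm of $\ell_\tau$ grows linearly in $t$, because adjacent simplices have different affine functions. Summing along $\Gamma_1$ gives $a\le K_1b/t$ for large $t$. The constants do not depend on $t$ or the solution, so $a=b=0$ when $t$ is large.

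Now fix $(\gamma_\Delta,h_\Delta)=0$ at one simplex. We have shown that the remaining system has full column rank for one real $\theta$. Some maximal minor is therefore a nonzero polynomial in $\theta$, and it is nonzero at some point with all $0<\theta_\tau<1$. ∎

The next lemma connects these configurations to approximation.

**Lemma 9 (Configurations and Limits).**

(a) *If $G_k\in\mathcal C_d$ converge to $\widehat F$ on $\Omega$, then they fit configurations converging to $C_\theta$.*

(b) *If $H_k$ fit configurations converging to $C_\theta$, then $H_k\to\widehat F$ on the interior of $\Omega$.*

(c) *On the interior of $\Omega$, every $F\in\mathcal C_d$ is a limit of triangulated functions $F_0$. For $d\ge3$, it is also a limit of functions $\widehat F$ with $C_\theta$ rigid.*

*Proof.* (a) Use the points $(x_i,G_k(x_i))$. For each $\tau$, let $\ell_\tau^k$ support $G_k$ at the centroid of one pyramid over $\tau$. At each vertex of this pyramid, $\limsup_k(\ell_\tau^k-\ell_\tau)\le0$. The average of these differences is their value at the centroid, which tends to zero. So each difference tends to zero, and $\ell_\tau^k\to\ell_\tau$.

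(b) Let $x$ be interior to a pyramid over $\tau$. For large $k$, it is a convex combination $\sum_i\lambda_i^kx_i^k$ of the perturbed vertices, with convergent coefficients. Then $\ell_\tau^k(x)\le H_k(x)\le\sum_i\lambda_i^ky_i^k$, and both bounds tend to $\widehat F(x)$. Apply Lemma 1(a).

(c) We may assume $F$ is strictly convex. Lift the vertices of $\Omega$, and the first $k$ terms of a dense sequence of distinct interior points, to the graph of $F$. All the lifted points are vertices of their lower convex hull. A sufficiently small generic perturbation of the heights, of size at most $1/k$, preserves this and makes the lower hull a triangulated function $F_0$. For $d\ge3$, choose $\theta$ by Lemma 8. Both $F_0$ and $\widehat F$ are within $1/k$ of $F$ at the $k$ chosen points. Apply Lemma 1(a). ∎

**Theorem 3 (Sums and Inverses Do Not Create Universality).** *Let $d\ge3$, and let $\mathcal B\subseteq\mathcal C_d$ be invariant. Then $\mathrm{SP}(\mathcal B)$ is universal if and only if $\mathcal B$ is universal.*

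*Proof.* One direction is immediate. Suppose $\mathrm{SP}(\mathcal B)$ is universal, and let $C_\theta$ be rigid. Members of $\mathrm{SP}(\mathcal B)$ converge to $\max_\tau\ell_\tau$, which equals $\widehat F$ on $\Omega$. By Lemma 9(a), Thm. 2, and Lemma 9(b), members of $\mathcal B\cup\mathcal B^*$ converge to $\widehat F$ on the interior of $\Omega$. Since $\Omega$ can be arbitrarily large, Lemma 9(c) shows that $\mathcal B\cup\mathcal B^*$ is universal. Parts (c) and (b) of Lemma 2 show that $\mathcal B$ is universal. ∎

The smallest triangulation already gives an explicit obstruction. It applies even when each block is an arbitrary convex function of $d-1$ linear forms. Let $\mathcal L\supseteq\mathcal R$ be the invariant family of functions $\psi(Px)+b^\top x$ with $P\in\mathbb R^{(d-1)\times d}$ and $\psi\in\mathcal C_{d-1}$.

**Corollary 3.1 (An Explicit Obstruction).** *Let $d\ge3$, and let $q_0,\dots,q_d$ be linear forms of rank $d$ with sum zero. Put $\Omega=\{x:\max_iq_i(x)\le1\}$ and*
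$$F_\star=\max\Big\{\max_{i<j}\frac{q_i+q_j}{2},\ \max_i\,(2q_i-1)\Big\}.$$
*There is $\epsilon_d>0$ such that $\sup_\Omega|G-F_\star|\ge\epsilon_d$ for every $G\in\mathrm{SP}(\mathcal L)$.*

*Proof.* On $\Omega$, $F_\star$ is the function $\widehat F$ obtained from $F_0=\max_iq_i$, with all $\theta_\tau=1/2$ and boundary planes $2q_i-1$. Any two simplices are adjacent. Summing (13) around three of them gives
$$(\gamma_k-\gamma_j)q_i+(\gamma_i-\gamma_k)q_j+(\gamma_j-\gamma_i)q_k=0.$$
Any three of the forms are linearly independent. So all the $\gamma_i$ agree, and then all the $h_i$ agree. By the proof of Lemma 8, $C_\theta$ is rigid.

If no $\epsilon_d$ existed, Lemma 9(a) and Thm. 2 would give a member of $\mathcal L\cup\mathcal L^*$ that fits a full configuration. But every affine minorant of $\psi(Px)+b^\top x$ has its slope in $b+\operatorname{range}P^\top$. Neither this function nor its conjugate can fit a full configuration. ∎

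For $d=3$, the four forms $s^\top x$ with $s_1s_2s_3=1$ give (2).

The obstruction also applies to smooth targets. The function $F_\star$ is a maximum of $n=\binom{d+2}{2}$ affine functions, and their scaled log-sum-exp is within $(\log n)/t$ of it. For $t\ge2(\log n)/\epsilon_d$, the gradient of this log-sum-exp is a softmax mGradNet with $n$ neurons. Integration along segments shows that its uniform distance on $\Omega$ from every elementwise mGradNet-SP is at least $\epsilon_d/(2\operatorname{diam}\Omega)$.

**Remark 1.** For $d\ge3$, the class $\mathrm{SP}(\mathcal L)$ is nowhere dense among the continuous convex functions on a cube. Indeed, let $\ell$ support such a function $F$ at an interior point $x_0$, and consider
$$\max\{F(x),\ \ell(x)+\delta+\rho^2F_\star((x-x_0)/\rho)\}.$$
This function is within $\delta+O(\rho)$ of $F$. Since $F_\star\ge0$, for fixed $\delta>0$ and small $\rho$ it equals its second argument on $x_0+\rho\Omega$. By Cor. 3.1, it lies outside the closure of $\mathrm{SP}(\mathcal L)$.

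### 5.4 Nesting Depth in the Plane

Thm. 1 uses deeper networks as the accuracy increases. This cannot be avoided. The first step of the proof below is the classical obstruction for sums [8, 9], written in our notation.

**Proposition 1 (Unbounded Depth Is Necessary).** *Let $d=2$, and let $\mathcal N_k\subseteq\mathrm{SP}(\mathcal R)$ consist of the potentials built with at most $k$ nested conjugations. No $\mathcal N_k$ is universal.*

*Proof.* We first show that an invariant family $\mathcal B\subseteq\mathcal C_2$ is universal if its finite sums are. For a triangulated $F_0$, let $C$ consist of the points $z_v$, the planes $\ell_\Delta$, and the three boundary planes $\ell_\tau$. This configuration is full, and each lifted edge lies on two distinct planes. The triangle argument in Lemma 8 shows that the matrices in $\mathcal D(C)$ vanishing on $Z$ are the multiples of $S$.

By Lemma 2(a), some sum of members of $\mathcal B$ fits $C^*$ with its heights raised by $\epsilon$. Lemma 3(a) then splits $(S_{ij}+\epsilon)$ into slack matrices in $\mathcal D(C)$, each belonging to a configuration fitted by a member of $\mathcal B^*$. Some nonzero summand has at most an $O(\epsilon)$ fraction of its total on $Z$. After normalization these summands converge, as $\epsilon\to0$, to $S/\|S\|_1$, their only possible limit point. Lemma 4 and the argument of Lemma 9(b) show that members of $\mathcal B^*$ converge to $F_0$ inside $\Omega$. By Lemmas 9(c) and 2(b), $\mathcal B$ is universal.

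The family $\mathcal R$ is not universal, because each member is affine on some line through the origin and so cannot approach $\|x\|^2$. Hence $\mathcal N_0$ is not universal. In the plane, an affine change with singular $A$ produces a ridge function. Every member of $\mathcal N_{k+1}$ is therefore a sum of members of $\mathcal R\cup(\mathcal N_k^*\cap\mathcal C_2)$. Induction, using Lemma 2(b), Lemma 2(c), and the first step, finishes the proof. ∎

## 6 mGradNet-SP Architecture Variants

### 6.1 Modular and Cascaded Blocks (mGradNet-M, mGradNet-C)

The potential of an mGradNet-C [1] is a sum of convex ridges, so Cor. 3.1 already covers these blocks. A module of an mGradNet-M has potential $T\circ G$, where $T$ is continuous, convex, and nondecreasing. For elementwise activations, $G$ is a sum of convex ridges. For softmax activations, it is a log-sum-exp of affine functions.

**Corollary 3.2 (Modular Blocks).** *Let $d\ge3$ and fix $n$. Allow as blocks all elementwise modules of any width and all softmax modules with at most $n$ neurons. The resulting mGradNet-SPs are not universal.*

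*Proof.* Consider the invariant family $\alpha\log\sum_{k\le n}\exp(w_k^\top x+a_k)+h(x)$, with $\alpha>0$ and $h$ affine. Let $g(t)$ be the restriction of a member to a coordinate axis. The zeros of $g'(t)-t$ are those of a sum of $n$ exponentials with affine coefficients. This sum is not identically zero because $g'$ is bounded, so by Rolle's theorem it has at most $2n-1$ zeros. Thus $g(t)-t^2/2$ has at most $2n$ zeros. For large $N$, such $g$ cannot converge on $[0,1]$ to the convex function $t^2/2+N^{-2}\sin Nt$.

Let $\mathcal G$ be the union of this family and the sums of convex ridges. By Cor. 3.1 and Lemma 2(c), $\mathcal G$ is not universal.

The invariant family $\mathcal M=\{\max(G,\ell):G\in\mathcal G,\ \ell\text{ affine}\}$ is not universal either. Suppose $\max(G_k,\ell_k)$ is within $\epsilon_k\to0$ of a strongly convex $F$ on an open ball. Then $F-\ell_k\ge-\epsilon_k$ on the ball, and $F-\ell_k\le\epsilon_k$ wherever $G_k<\ell_k$. By strong convexity, the latter set has diameter $O(\sqrt{\epsilon_k})$. Along a subsequence, $G_k$ therefore converges to $F$ at all points of the ball except possibly one. By Lemma 1(a), universality of $\mathcal M$ would imply universality of $\mathcal G$.

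Finally, piecewise linear interpolation of $T$ expresses $T\circ G$ as a limit of functions $c+\sum_k\alpha_k\max(G,c_k)$ with $\alpha_k\ge0$. So the invariant family of potentials $T\circ G+h$, with $G\in\mathcal G$, lies in the closure of $\mathrm{SP}(\mathcal M)$. By Thm. 3 it is not universal. A second application of Thm. 3, to this family, proves the claim. ∎

### 6.2 One Auxiliary Coordinate

Every operation in Def. 1 acts on $\mathbb R^d$. This restriction is essential, since a single inverse in $\mathbb R^{d+1}$ is universal. The following proposition is a smoothed form of the familiar linear program for a lower convex hull.

**Proposition 2 (Universality with One Extra Coordinate).** *For every $d$, let $g$ range over the networks (6) on $\mathbb R^{d+1}$. The maps that send $x$ to the first $d$ coordinates of $g^{-1}(x,1)$ are monotone gradients, and they universally approximate gradients of differentiable convex functions.*

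*Proof.* If $g=\nabla G$, the stated map is the gradient of the convex function $H(x)=G^*(x,1)$. Given a configuration, take
$$G(p,t)=\frac\mu2\big(\|p\|^2+t^2\big)+\frac1\beta\sum_{i=1}^m\log\Big(1+e^{\beta(x_i^\top p+t-y_i)}\Big).$$
Since $G(p,t)\ge x_i^\top p+t-y_i$, we have $H(x_i)\le y_i$. Also $H\ge\ell_j-G(p_j,-c_j)$. Because the slacks are nonnegative,
$$G(p_j,-c_j)\le\frac\mu2\big(\|p_j\|^2+c_j^2\big)+\frac{m\log2}{\beta}\le\epsilon$$
for small $\mu$ and large $\beta$. Thus $H+\epsilon$ fits the configuration with its heights raised by $\epsilon$. Apply Lemmas 2(a) and 1(a). ∎

## 7 Conclusion

Sums and inverses make elementwise monotone gradient networks universal exactly when $d\le2$. In the plane, Euler's formula ensures that every full configuration can be split on one side of the duality or the other. From dimension three on, a dense family of configurations resists both kinds of splitting, and Burkholder's function makes this obstruction independent of depth. In these dimensions universality must come from the blocks, from an auxiliary coordinate, or from an operation outside Def. 1.

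Two quantitative questions remain open. We obtain the gap $\epsilon_d$ by compactness and do not estimate it. We also do not know whether the planar networks can be chosen with size polynomial in the inverse accuracy.
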